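\documentclass{article}

\usepackage{microtype}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{Confidence Intervals on Stopped Random Walks in Online Advertising: A Counterexample and a Short Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the confidence interval proposed by Yu (2026) for the effect of an auction reserve price on long-term advertising revenue, when the number of impressions is random.
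Our aim was a simpler proof of that paper's main theorem, but the theorem is false as stated.
In an i.i.d.\ example that satisfies all of its hypotheses, an interval of nominal level $90\%$ has limiting coverage $57\%$, and raising the bids drives the coverage to zero.
The cause is that the interval ignores the randomness of the impression counts.
We prove two corrected statements.
The first keeps the original hypotheses and variances, and identifies the quantity that such an interval does cover.
The second covers the treatment effect itself, with different variances and additional assumptions, chiefly that the delays between impressions are part of the Markov state.
Both follow from one short martingale lemma, proved in full, which replaces the Markov chain Central Limit Theorem, Anscombe's Theorem, and the Wald-like equation used in the original argument.
\end{abstract}

\section{Introduction}

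A publisher that sells advertising by auction must choose a reserve price, and would like to know how much more it would earn over $k$ days with one price than with another.
Yu \cite{yu} models this revenue as a sum along a Markov chain, stopped at the random number of impressions served in $k$ days.
The main result there, \cite[Theorem~3.6]{yu}, is an asymptotic confidence interval for the difference in expected revenue, computed from an experiment that splits users and budgets into two arms.

We do not prove that theorem as stated, because it is false.
We show why, and we give short proofs of corrected versions.

\subsection{Two sources of noise}

Total revenue is the number of impressions times the average payment.
Typically, each factor has a relative error of order $k^{-1/2}$, so each contributes an error of order $\sqrt k$ to the total.
The interval of \cite{yu} allows only for the error in the average payment.

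\subsection{Application to ad auctions}

Suppose that one impression arrives each day, falls in either arm with probability $1/2$, and sells for 6 or 8 USD with equal probability.
The payment per impression has variance $1$.
However, each impression moves the difference between the two arms' totals by $\pm6$ or $\pm8$ USD, which has variance $50$.
An interval calibrated to the first number is too short for a sum governed by the second.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:in} states the results, and Appendix~\ref{sec:proof} proves them.
Our contributions are the following.
\begin{enumerate}
\item We disprove \cite[Theorem~3.6]{yu}, and show that under its hypotheses no other radius of order $\sqrt k$ is valid either (Proposition~\ref{prop:counter}).
\item We find what remains true with the original variances (Theorem~\ref{thm:realized} and Corollary~\ref{cor:old}), and give a valid interval for the treatment effect (Theorem~\ref{thm:main}).
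\item We derive these positive results from a single lemma on stopped sums (Lemma~\ref{le:stopped}). Its proof uses classical martingale ideas, cites no central limit theorem (CLT), and needs no independence between user-sessions.
\end{enumerate}

\section{Model}\label{sec:model}

This section recalls the parts of the model of \cite{yu} that matter for inference.

\subsection{State-transition dynamics and revenue}

The state $\Phi_n$ at impression $n$ consists of the page with its context, the advertisers' remaining budgets, and the active user.
For a fixed reserve price, $(\Phi_n)_{n\geq0}$ is a Markov chain with respect to a filtration $(\F_n)$, on a countably generated state space.
We write $P$ for its kernel, $Pf(x)=\int f(y)P(x,dy)$, and $\pi f=\int f\,d\pi$.

Each impression is offered in a second-price auction with reserve.
Bids are a fixed function of the state, so the payment is a function $r(\Phi_n)$ of the state.
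The revenue from $n$ impressions is
\[
S_n(\Phi)=\sum_{j=1}^n r(\Phi_j).
\]
Let $K_k$ be the number of impressions in the first $k$ days.
In \cite{yu}, such counts are stopping times.
We use only the weaker property that $K_k+1$, the index of the first impression after day $k$, is a finite stopping time of $(\F_n)$.

\subsection{Assumptions}

The following collects \cite[Assumptions~2.1, 3.2, 3.3, and~3.5]{yu}.

\begin{assumption}[Original hypotheses]\label{as:yu}
\leavevmode
\begin{enumerate}
\item[(i)] Session lengths and the number of concurrent sessions are bounded. Payments are bounded, and are small relative to budgets.
\item[(ii)] Reserve prices and bids are time-invariant functions of the state.
\item[(iii)] The chain is Harris ergodic (aperiodic, $\varphi$-irreducible, and positive Harris recurrent) and geometrically ergodic, with invariant distribution $\pi$.
\item[(iv)] $K_k/k\to\eta$ in probability, for a constant $\eta>0$.
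\end{enumerate}
\end{assumption}

The moment condition on $r$ in \cite{yu} is automatic, since $r$ is bounded.

We use two standard facts about such chains.
First, geometric ergodicity means that for some $t\in(0,1)$ and some finite function $M$,
\begin{align}\label{eq:geo}
|P^nh(x)-\pi h|\leq M(x)\,t^n\quad\mbox{for all }x,\ n\geq0,\mbox{ and }|h|\leq1,
\end{align}
and $M$ can be chosen with $\pi M<\infty$.\footnote{By \cite[Theorem~1, (i)$\Rightarrow$(xi)]{equi}, the bound holds for some rate with a $\pi$-integrable prefactor, which may be infinite on a null set. Take the smaller of the two prefactors and the larger of the two rates. See also \cite[Remark~1]{jones}.}
Second, the ergodic theorem \cite[Theorem~17.0.1(i)]{mt} says that, for every initial distribution and every $h$ with $\pi|h|<\infty$,
\begin{align}\label{eq:lln}
\frac1n\sum_{j=1}^n h(\Phi_j)\to\pi h\quad\mbox{almost surely.}
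\end{align}

\section{Inference}\label{sec:in}

We first define the treatment effect and its estimator, then refute the original interval, and finally state the corrections.

\subsection{Treatment effect and budget-splitting}

Let $v$ and $w$ be two reserve prices.
Deploying them to all $d$ users would generate chains $\Phi(v)$ and $\Phi(w)$.
The experiment instead places each user in arm $A$ with probability $q\in(0,1)$, and otherwise in arm $B$.
It divides every budget in the same proportions, and applies $v$ in $A$ and $w$ in $B$.
Probabilities are conditional on this split, so that each arm has a well-defined kernel and invariant distribution.
Our notation for the four chains is as follows.
\begin{center}
\begin{tabular}{lcccc}
Chain & $\Phi(v)$ & $\Phi(w)$ & $\Phi^A(v)$ & $\Phi^B(w)$\\ \hline
Impressions in $k$ days, $K_k$ & $K^v_k$ & $K^w_k$ & $V_k$ & $W_k$\\
Impressions per day, $\eta$ & $\eta_v$ & $\eta_w$ & $\eta'$ & $\eta''$\\
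Mean payment, $\mu=\pi r$ & $\mu_v$ & $\mu_w$ & $\mu'$ & $\mu''$
\end{tabular}
\end{center}
The treatment effect and its estimator are
\begin{align*}
\Delta&=\E S_{K^v_k}(\Phi(v))-\E S_{K^w_k}(\Phi(w)),\\
\hat\Delta&=\frac{S_{V_k}(\Phi^A(v))}{q}-\frac{S_{W_k}(\Phi^B(w))}{1-q}.
\end{align*}

The asymptotic variance of a function $f$ with $\pi f=0$ is
\begin{align}\label{eq:var}
\sigma_f^2=\lim_{n\to\infty}\frac1n\,\E_\pi\Big(\sum_{j=1}^n f(\Phi_j)\Big)^2.
\end{align}
Let $\sigma'$ and $\sigma''$ be the values of $\sigma_{r-\mu}$ in the two arms.
For $\alpha\in(0,1)$, let $z=\Psi^{-1}(1-\alpha/2)$, where $\Psi$ is the standard Normal distribution function.

\subsection{Counterexample}

The claim of \cite[Theorem~3.6]{yu} is that if the four chains satisfy Assumption~\ref{as:yu}, then
\begin{align}\label{eq:claim}
\lim_{k\to\infty}\Prob(|\hat\Delta-\Delta|\leq\epsilon)\geq1-2\alpha,
\end{align}
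where
\begin{align}\label{eq:eps}
\epsilon=\max\Big(&2\eta_v|\mu'-\mu_v|+\frac4q z\sigma'\sqrt{V_k},\nonumber\\
&2\eta_v|\mu''-\mu_w|+\frac4q z\sigma''\sqrt{W_k}\Big).
\end{align}

\begin{proposition}[Failure of \eqref{eq:claim}]\label{prop:counter}
Let $q=1/2$, let $d$ be even, and let each arm have $d/2$ users.
For every $a\geq2$ and $\gamma\in(1/2,1)$, there are two advertising systems whose chains are i.i.d.\ and satisfy Assumption~\ref{as:yu}, with the following properties.
\begin{enumerate}
\item[(a)] In the first, $\mu_v=\mu_w=\mu'=\mu''=a$, $\sigma'=\sigma''=1$, and
\[
\lim_{k\to\infty}\Prob(|\hat\Delta-\Delta|\leq\epsilon)=2\Psi\left(z\sqrt{\frac{8}{a^2+1}}\right)-1.
\]
\item[(b)] In the second, $\mu'=\mu_v$, $\mu''=\mu_w$, and $|\hat\Delta-\Delta|/k^\gamma\to a/2$ in probability.
\end{enumerate}
\end{proposition}

For $a=7$ and $\alpha=0.05$, the limit in (a) is about $2\Psi(0.784)-1\approx0.57$, whereas \eqref{eq:claim} promises $0.90$.
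The limit tends to $0$ as $a\to\infty$, so the claim fails for every $\alpha<1/2$.
This is not a matter of misprints: in the example, the bias terms vanish, $q=1-q$, and the variances equal the standard deviations.
By (b), no other choice of constants or variances in \eqref{eq:eps} would help.

\begin{remark}[Where the original proof breaks]
The proof of \cite[Lemma~A.4]{yu} notes that $\Prob(|V_k/k-q\eta_v|>\varepsilon)\to0$ for each fixed $\varepsilon>0$, and then uses this with $\varepsilon$ of order $k^{-1/2}$.
That step discards the noise in $V_k$.
In addition, the proof of \cite[Theorem~A.5]{yu} neglects a remainder known only to be $o(k)$ against a radius of order $\sqrt k$, and the bias term loses a factor $k$ between that proof and its statement.
\end{remark}

\subsection{What the original variances cover}

For $\beta',\beta''\geq0$, define the radius
\[
R_k(\beta',\beta'')=z\left(\frac{\beta'\sqrt{V_k}}{q}+\frac{\beta''\sqrt{W_k}}{1-q}\right).
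\]
Define also the effect at the realized traffic, and its discrepancy from the effect at the expected traffic:
\begin{align*}
\Delta^*&=\frac{\mu'V_k}{q}-\frac{\mu''W_k}{1-q},&
D_k&=\Delta^*-\big(\mu_v\E K_k^v-\mu_w\E K_k^w\big).
\end{align*}
Since $\Delta$ is an expectation, statements about it need some integrability.

\begin{assumption}[Integrability]\label{as:int}
For $\Phi(v)$ and $\Phi(w)$, we have $\E K_k=O(k)$ and $\E M(\Phi_0)<\infty$.
\end{assumption}

The first condition is weaker than $\E K_k/k\to\eta$, which the proof in \cite{yu} uses.
The second holds for every deterministic initial state and for a stationary start.
Both systems of Proposition~\ref{prop:counter} satisfy this assumption.

\begin{theorem}[Confidence interval for $\Delta^*$]\label{thm:realized}
Suppose that the four chains satisfy Assumption~\ref{as:yu} and that $\sigma'+\sigma''>0$.
Then
\[
\liminf_{k\to\infty}\Prob\big(|\hat\Delta-\Delta^*|\leq R_k(\sigma',\sigma'')\big)\geq1-2\alpha.
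\]
Under Assumption~\ref{as:int}, the same holds with $\Delta+D_k$ in place of $\Delta^*$.
\end{theorem}

\begin{corollary}[When the original interval is valid]\label{cor:old}
Suppose that Assumptions~\ref{as:yu} and~\ref{as:int} hold and that $\sigma'+\sigma''>0$.
Read the limit in \eqref{eq:claim} as a lower limit.
If $q\leq3/4$ and $D_k=o_\Prob(\sqrt k)$, then \eqref{eq:claim} holds for every $\alpha$.
Conversely, if \eqref{eq:claim} holds for every $\alpha$, then $D_k=O_\Prob(\sqrt k)$.
\end{corollary}

\subsection{Main result: corrected confidence interval for $\Delta$}

The discrepancy $D_k$ is usually not negligible.
To include it in the interval, we must specify how time passes between impressions.

\begin{assumption}[Markovian delays]\label{as:clock}
In each of the four chains, the time between impressions $n-1$ and $n$ is a function $\delta(\Phi_n)\geq0$ of the state, with $\sup_x P(\delta^3)(x)<\infty$.
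Thus $K_k=\max\{n\geq0:T_n\leq k\}$, where $T_n=\sum_{j=1}^n\delta(\Phi_j)$.
\end{assumption}

For example, the page context may record the delay, which can be bounded, geometric, or exponential.

A chain earns $\eta\mu$ per day in the long run, so it is natural to compare each payment with $\eta\mu$ times the preceding delay.
Let $s'$ and $s''$ be the values of $\sigma_f$ in the two arms for
\[
f=r-\eta\mu\,\delta.
\]
Let
\[
b=\Big(\frac{\eta'\mu'}{q}-\eta_v\mu_v\Big)-\Big(\frac{\eta''\mu''}{1-q}-\eta_w\mu_w\Big)
\]
be the daily bias of the design.

\begin{theorem}[Confidence interval for $\Delta$]\label{thm:main}
Suppose that Assumptions~\ref{as:yu},~\ref{as:int}, and~\ref{as:clock} hold and that $s'+s''>0$.
Then
\[
\liminf_{k\to\infty}\Prob\big(|\hat\Delta-\Delta-kb|\leq R_k(s',s'')\big)\geq1-2\alpha.
\]
In particular, the interval centered at $\hat\Delta$ with radius $k|b|+R_k(s',s'')$ covers $\Delta$ with asymptotic probability at least $1-2\alpha$.
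\end{theorem}

No independence between the two arms is required.

\begin{remark}[Comparison with \eqref{eq:eps}]
Suppose, as the proof in \cite{yu} does, that traffic splits proportionally: $\eta'=q\eta_v$ and $\eta''=(1-q)\eta_w$.
Then $b=\eta_v(\mu'-\mu_v)-\eta_w(\mu''-\mu_w)$, and our radius is at most
\begin{align*}
\max\Big(&2k\eta_v|\mu'-\mu_v|+\frac2q zs'\sqrt{V_k},\\
&2k\eta_w|\mu''-\mu_w|+\frac2{1-q}zs''\sqrt{W_k}\Big).
\end{align*}
This has the form of \eqref{eq:eps}.
The essential changes are the factor $k$ in the bias and the replacement of $\sigma',\sigma''$ by $s',s''$.
\end{remark}

The proofs of the positive results have two steps.
Lemma~\ref{le:stopped} gives the limit law and the mean of a stopped sum.
We then apply it to $r-\mu$ for Theorem~\ref{thm:realized}, and to $r-\eta\mu\delta$ for Theorem~\ref{thm:main}.

\section{Related Works}

The model, the treatment effect, and the estimator are due to Yu \cite{yu}, as is the plan of treating each arm separately and taking a union bound.
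The budget-split design is due to Liu, Mao, and Kang \cite{linkedin}.
We know of no other proof or correction of \cite[Theorem~3.6]{yu}.

The argument in \cite{yu} imports three limit theorems: the Markov chain CLT of \cite{jones}, which rests on the mixing CLT of \cite{dmr}; Anscombe's Theorem \cite{anscombe}; and the Wald-like equation of \cite{moustakides}.
It checks Anscombe's condition by treating user-sessions as independent, although sessions are coupled through the budgets.
Our argument uses \eqref{eq:geo}, \eqref{eq:lln}, and elementary facts about martingales and characteristic functions.

The ideas in Lemma~\ref{le:stopped} are classical.
Passing to a martingale through Poisson's equation is the method of Gordin and Lif\v{s}ic \cite{gl}; see also \cite{gm}.
Moustakides \cite{moustakides} uses the same equation for Wald's identity, and Fuh and Lai \cite{fuhlai} prove related identities.
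The compensated exponential, and the truncation of the conditional variance, come from the standard proof of the martingale CLT \cite{brown}, \cite[Section~35]{billingsley}.
We arrange these ideas so that one tail estimate serves for both the limit law and the mean.

Centering a reward by a multiple of the elapsed time is also classical in renewal-reward theory \cite{smith,pyke,gw}.
Theorem~\ref{thm:main} applies that idea to the present design, and we do not claim the underlying CLT as new.
Yu mentions a renewal-reward formulation as an alternative model \cite[Section~5]{yu}, without developing it.

\section{Discussions}

A law of large numbers for the impression counts cannot support an interval of width $\sqrt k$ for total revenue.
One needs information on the fluctuations of the counts, and these fluctuations enter the variance.

Two practical issues remain, and both have counterparts in \cite{yu}.
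The quantities $s'$ and $s''$ must be estimated; when they are positive, consistent estimates can be substituted by Slutsky's Theorem.
The bias $b$ involves chains that the experiment never runs, so bounding it requires an assumption on how the market scales, in the spirit of \cite[Assumption~3]{linkedin}.

\appendix

\section{Proofs}\label{sec:proof}

\subsection{Proof of the counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(a) On day $n$, one user $I_n$, uniform on $\{1,\ldots,d\}$, has a session consisting of one page $X_n$, uniform on $\{-1,1\}$.
All these variables are independent.
Since sessions have length one, the regrouping by session in \cite{yu} has nothing to reorder.
Two advertisers bid $a+2$ and $a+X_n$, and the reserve prices are $v=0$ and $w=1$.
Under either price, the payment is $a+X_n$.
Before each impression, unspent budget expires and each advertiser receives a fixed allowance, as large as we like.
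In the experiment, each of its two copies receives half.
Hence the budget coordinate of each chain is constant.

All four chains are i.i.d.\ on a finite set, so parts (i)--(iii) of Assumption~\ref{as:yu} hold, with mean payment $a$ and $\sigma'=\sigma''=1$.
We have $K_k^v=K_k^w=k$, $V_k\sim\mathrm{Binomial}(k,1/2)$, and $W_k=k-V_k$, which gives part (iv).
The dates of a chain's impressions are independent of its states.
Including them in $\F_0$ therefore preserves the Markov property and makes the counts themselves stopping times.

Clearly $\Delta=0$.
Let $e_n=1$ if $I_n\in A$, and $e_n=-1$ otherwise.
Then
\[
\hat\Delta=2\sum_{n=1}^k e_n(a+X_n).
\]
The terms $e_n(a+X_n)$ are i.i.d.\ with mean $0$ and variance $a^2+1$, so the classical CLT gives $\hat\Delta/\sqrt k\dto N(0,4(a^2+1))$.
Meanwhile,
\[
\epsilon/\sqrt k=8z\sqrt{\max(V_k,W_k)/k}\to4\sqrt2\,z\quad\mbox{almost surely.}
\]
The ratio of $4\sqrt2\,z$ to $2\sqrt{a^2+1}$ is $z\sqrt{8/(a^2+1)}$, which proves (a).

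(b) Make two changes.
Take $w=a+3$, so that nothing is sold under $w$.
Let the number of visits in the first $k$ days be $K_k=k+\chi\lfloor k^\gamma\rfloor$, where $\chi$ is uniform on $\{0,1\}$ and independent of everything else.
Assumption~\ref{as:yu} holds as before.
Now $\Delta=a\E K_k$, and conditioning on $\chi$ gives
\[
\hat\Delta=\sum_{n=1}^{K_k}(1+e_n)(a+X_n)=aK_k+O_\Prob(\sqrt k).
\]
Thus $\hat\Delta-\Delta=a(\chi-\tfrac12)\lfloor k^\gamma\rfloor+O_\Prob(\sqrt k)$.
\end{proof}

\begin{remark}[Averaging over the split]
In system (a), an unbalanced split with two nonempty arms gives $\hat\Delta/k\to2a(2|A|/d-1)\neq0$, while $\epsilon\leq8z\sqrt k$.
The coverage then tends to $0$.
An arm is empty only with probability $2^{1-d}$, so \eqref{eq:claim} also fails for large $d$ if the probability is averaged over the split.
\end{remark}

\subsection{A martingale lemma for stopped sums}

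\begin{lemma}[Stopped sums]\label{le:stopped}
Let $\Phi$ satisfy Assumption~\ref{as:yu}(iii).
Let $f$ satisfy $\sup_xP(|f|^3)(x)<\infty$ and $\pi f=0$, and put $F_n=\sum_{j=1}^nf(\Phi_j)$.
Then the limit \eqref{eq:var} exists and is finite, and the following hold.
\begin{enumerate}
\item[(a)] If $\E M(\Phi_0)<\infty$, there is a constant $C$ such that, for every stopping time $\tau$ with $\E\tau<\infty$,
\[
|\E F_\tau|\leq C\big(1+(\E\tau)^{1/3}\big).
\]
\item[(b)] For any initial distribution, if $\tau_k$ are finite stopping times with $\tau_k/k\to\eta>0$ in probability, then $F_{\tau_k}/\sqrt k\dto N(0,\eta\sigma_f^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\E M(\Phi_0)<\infty$ throughout.
Indeed, conditioning on the event $\{M(\Phi_0)\leq m\}\in\F_0$ preserves the hypotheses of (b), and the probability of this event tends to $1$ as $m\to\infty$.
The function $h=Pf$ is bounded and has $\pi h=0$.
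By rescaling $f$, we may assume $|h|\leq1$.
Below, $C$ denotes a constant that may change from line to line.

\emph{The martingale.}
By \eqref{eq:geo}, the series $g=\sum_{j\geq0}P^jh$ converges everywhere.
Put $G_n=g(\Phi_n)$.
Write $j=\ell+m$ with $\ell=\lfloor j/2\rfloor$, so that $|P^jh|\leq P^\ell|P^mh|$.
Applying \eqref{eq:geo} first to $|P^mh|$ and then to $h$, we get, uniformly in $n$,
\begin{align}\label{eq:decay}
\E|P^jh(\Phi_n)|&\leq\E\big[(P^{n+\ell}|P^mh|)(\Phi_0)\big]\nonumber\\
&\leq\pi|P^mh|+t^{\ell}\,\E M(\Phi_0)\nonumber\\
&\leq t^m\,\pi M+t^\ell\,\E M(\Phi_0)\leq Ct^{j/2}.
\end{align}
For $y\geq0$, the first $\lfloor y\rfloor$ terms of $g$ contribute at most $y$ in absolute value.
Summing \eqref{eq:decay} over the remaining terms gives
\[
\E(|G_n|-y)^+\leq Ct^{y/2}.
\]
This has two consequences.
The moments $\E|G_n|^3=6\int_0^\infty y\,\E(|G_n|-y)^+dy$ are bounded in $n$, and the variable $Z=\sum_{n\geq0}(|G_n|-n^{1/3})^+$ is integrable.

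By \eqref{eq:decay}, the series for $G_n$ converges in $L^1$, so
\[
\E[f(\Phi_n)+G_n\mid\F_{n-1}]=h(\Phi_{n-1})+\sum_{j\geq1}P^jh(\Phi_{n-1})=G_{n-1}.
\]
Hence $\xi_n=f(\Phi_n)+G_n-G_{n-1}$ are martingale differences, and $\sup_n\E|\xi_n|^3<\infty$.
Their partial sums are $N_n=F_n+G_n-G_0$.
Since $|G_n|\leq Z+n^{1/3}$,
\begin{align}\label{eq:close}
|F_n-N_n|\leq2Z+n^{1/3}\quad\mbox{for all }n.
\end{align}

\emph{Proof of (a).}
We have $\E N_{\tau\wedge n}=0$, so \eqref{eq:close} and Jensen's inequality give $|\E F_{\tau\wedge n}|\leq2\E Z+(\E\tau)^{1/3}$.
Since $\{j\leq\tau\}\in\F_{j-1}$, every function $\phi\geq0$ satisfies
\begin{align}\label{eq:dom}
\E\sum_{j=1}^\tau\phi(\Phi_j)\leq\E\tau\cdot\sup_xP\phi(x).
\end{align}
Taking $\phi=|f|$, we can let $n\to\infty$ by dominated convergence.

\emph{The variance.}
We have $\E[\xi_n^2\mid\F_{n-1}]=c(\Phi_{n-1})$, where
\[
c(x)=\int\big(f(y)+g(y)-g(x)\big)^2P(x,dy).
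\]
The estimates above apply to the chain started at a point or from $\pi$, so $c$ is finite and $\pi c<\infty$.
Under the stationary start, $\E_\pi N_n^2=n\,\pi c$, and $F_n-N_n=G_0-G_n$ is bounded in $L^2$.
Therefore the limit \eqref{eq:var} exists and equals $\pi c$.
By \eqref{eq:lln}, the sum $Q_n=\sum_{j=1}^nc(\Phi_{j-1})$ satisfies $Q_n/n\to\sigma_f^2$ almost surely.

\emph{Proof of (b).}
It follows that $Q_{\tau_k}/k\to\eta\sigma_f^2$ in probability.
Fix an integer $H>\max(\eta,\eta\sigma_f^2)$, and set
\[
\nu=\tau_k\wedge Hk\wedge\inf\{n\geq0:Q_{n+1}>Hk\}.
\]
This is a bounded stopping time, because $Q_{n+1}$ is $\F_n$-measurable.
Moreover, $Q_\nu\leq Hk$ and $\Prob(\nu=\tau_k)\to1$.

Fix $u\in\mathbb R$, and let $\theta=u/\sqrt k$ and $L_n=\exp(\mathrm i\theta N_n+\theta^2Q_n/2)$.
Then $L_0=1$, and
\begin{align}\label{eq:step}
L_n-L_{n-1}=e^{\mathrm i\theta N_{n-1}+\theta^2Q_n/2}\Big(e^{\mathrm i\theta\xi_n}-e^{-\theta^2c(\Phi_{n-1})/2}\Big).
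\end{align}
The first factor is $\F_{n-1}$-measurable.
On the event $\{n\leq\nu\}\in\F_{n-1}$, its modulus is at most $e^{u^2H/2}$.
For the second factor, we use the elementary bounds
\[
|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\leq|y|^3\quad(y\in\mathbb R),\qquad|e^{-y}-1+y|\leq y^{3/2}\quad(y\geq0),
\]
and Jensen's inequality $c(\Phi_{n-1})^{3/2}\leq\E[|\xi_n|^3\mid\F_{n-1}]$.
They show that each of the two terms in that factor has conditional mean within $|\theta|^3\,\E[|\xi_n|^3\mid\F_{n-1}]$ of $1-\theta^2c(\Phi_{n-1})/2$.
Summing \eqref{eq:step} over $n\leq\nu$ and taking expectations yields
\[
|\E L_\nu-1|\leq2e^{u^2H/2}\,Hk\,|\theta|^3\sup_n\E|\xi_n|^3=O(k^{-1/2}).
\]
The factor $e^{\theta^2Q_\nu/2}$ of $L_\nu$ is bounded, and converges in probability to $e^{u^2\eta\sigma_f^2/2}$.
Hence $\E e^{\mathrm iuN_\nu/\sqrt k}\to e^{-u^2\eta\sigma_f^2/2}$, that is, $N_\nu/\sqrt k\dto N(0,\eta\sigma_f^2)$.
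Finally, $\Prob(\nu=\tau_k)\to1$, and $F_{\tau_k}-N_{\tau_k}=O_\Prob(k^{1/3})$ by \eqref{eq:close}.
\end{proof}

\subsection{Proof of main results}

We first record the union bound that combines the two arms.

\begin{lemma}[Two arms]\label{le:arms}
Let $\beta',\beta''\geq0$, not both zero.
Suppose that $U_k'/\sqrt k\dto N(0,\eta'\beta'^2)$, that $U_k''/\sqrt k\dto N(0,\eta''\beta''^2)$, and that
\[
U_k=\frac{U_k'}{q}-\frac{U_k''}{1-q}+o_\Prob(\sqrt k).
\]
Then, under Assumption~\ref{as:yu}(iv),
\[
\liminf_{k\to\infty}\Prob\big(|U_k|\leq R_k(\beta',\beta'')\big)\geq1-2\alpha.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $\beta'>0$, and absorb the $o_\Prob(\sqrt k)$ term into $U_k'$.
Since $V_k/k\to\eta'$, Slutsky's Theorem gives $\Prob(|U_k'|>z\beta'\sqrt{V_k})\to\alpha$.
If $\beta''>0$, the same holds for the second arm, and we add the two probabilities.
If $\beta''=0$, then $U_k''=o_\Prob(\sqrt k)$ can be absorbed into $U_k'$ as well.
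\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realized} and Corollary~\ref{cor:old}]
Apply Lemma~\ref{le:stopped} with $f=r-\mu$ and $\tau_k=K_k+1$.
Since $f$ is bounded, $S_{K_k}-\mu K_k=F_{\tau_k}+O(1)$.
By part (b),
\[
U_k'=S_{V_k}(\Phi^A(v))-\mu'V_k,\qquad U_k''=S_{W_k}(\Phi^B(w))-\mu''W_k
\]
satisfy the hypotheses of Lemma~\ref{le:arms} with $(\beta',\beta'')=(\sigma',\sigma'')$.
As $\hat\Delta-\Delta^*=U_k'/q-U_k''/(1-q)$, this gives the first assertion of the theorem.

Under Assumption~\ref{as:int}, part (a) gives $\Delta=\mu_v\E K_k^v-\mu_w\E K_k^w+O(k^{1/3})$.
Therefore
\begin{align}\label{eq:decomp}
\hat\Delta-\Delta-D_k=\frac{U_k'}{q}-\frac{U_k''}{1-q}+O(k^{1/3}),
\end{align}
and Lemma~\ref{le:arms} gives the second assertion.

For the corollary, if $D_k=o_\Prob(\sqrt k)$, then Lemma~\ref{le:arms} applies to $\hat\Delta-\Delta$ itself.
If also $q\leq3/4$, then $1/q+1/(1-q)\leq4/q$, so $R_k(\sigma',\sigma'')\leq\epsilon$ and \eqref{eq:claim} follows.
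Conversely, for each $\alpha$, the ratio $\epsilon/\sqrt k$ converges in probability to a finite constant.
If \eqref{eq:claim} holds for every $\alpha$, then $\hat\Delta-\Delta=O_\Prob(\sqrt k)$, and \eqref{eq:decomp} gives $D_k=O_\Prob(\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider any of the four chains, and let $\tau_k=K_k+1$, so that $T_{\tau_k-1}\leq k<T_{\tau_k}$.
Note that $\pi(\delta^3)=\pi P(\delta^3)<\infty$.
Dividing the two inequalities by $\tau_k$ and using \eqref{eq:lln} shows that $\pi\delta=1/\eta$.
Hence $f=r-\eta\mu\delta$ has $\pi f=0$, and Lemma~\ref{le:stopped} applies to it.
By the definition of $f$,
\[
S_{K_k}-\eta\mu k=F_{\tau_k}-r(\Phi_{\tau_k})+\eta\mu\,(T_{\tau_k}-k).
\]
The middle term is bounded, and the overshoot satisfies
\[
0<T_{\tau_k}-k\leq\delta(\Phi_{\tau_k})\leq\Big(\sum_{j=1}^{\tau_k}\delta(\Phi_j)^3\Big)^{1/3}.
\]

In the two arms, the overshoot is $O_\Prob(k^{1/3})$ by \eqref{eq:lln}.
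By Lemma~\ref{le:stopped}(b),
\[
U_k'=S_{V_k}(\Phi^A(v))-\eta'\mu'k,\qquad U_k''=S_{W_k}(\Phi^B(w))-\eta''\mu''k
\]
then satisfy the hypotheses of Lemma~\ref{le:arms} with $(\beta',\beta'')=(s',s'')$.

In $\Phi(v)$ and $\Phi(w)$, the overshoot has mean $O(k^{1/3})$, by Jensen's inequality, \eqref{eq:dom} with $\phi=\delta^3$, and Assumption~\ref{as:int}.
By Lemma~\ref{le:stopped}(a), we get $\Delta=k(\eta_v\mu_v-\eta_w\mu_w)+O(k^{1/3})$.
Consequently,
\[
\hat\Delta-\Delta-kb=\frac{U_k'}{q}-\frac{U_k''}{1-q}+O(k^{1/3}),
\]
and Lemma~\ref{le:arms} completes the proof.
\end{proof}

\begin{remark}[The counterexample revisited]
System (a) of Proposition~\ref{prop:counter} satisfies Assumption~\ref{as:clock} once the delay is recorded in the state.
In each arm, the delay is geometric with mean $2$ and variance $2$, and is independent of the payment.
Since $\eta'\mu'=\eta''\mu''=a/2$, we have $b=0$ and $s'^2=s''^2=1+a^2/2$.
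The corrected interval therefore has limiting coverage
\[
2\Psi\left(z\sqrt{\frac{a^2+2}{a^2+1}}\right)-1\geq1-\alpha.
\]
For $a=7$ and $\alpha=0.05$, this is about $0.95$, compared with $0.57$ for the original interval.
\end{remark}

\end{document}
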